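# Copositivity cuts can beat every fixed order of Lasserre's hierarchy for the clique number

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bomze, Frommlet and Locatelli showed that a copositivity cut from a graph of fixed clique number can close an arbitrarily large additive gap between θ′ and the clique number. We extend this from θ′ to the semidefinite hierarchies built upon it, using cuts from subgraphs which need not be spanning. Let $2\le k\le t$ and $r+1\le c\sqrt{kt}$, where $c>0$ is an absolute constant. For all large $n$ we construct a graph of order $n$ and clique number $t$ on which at most $t\ln n$ cuts of clique number at most $k$ are exact, while Lasserre's bound of order $r$ is at least a positive power of $n$ (depending on $k,t,r$). The range of $r$ is optimal up to the constant $c$. We also give graphs on which a single triangle-free cut is exact, while Lasserre's hierarchy needs order $\Omega(n^{1/4})$.

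**Keywords:** Maximum Clique Problem, Copositive Matrices, Cutting Planes, Lasserre Hierarchy.

## 1 Introduction

Let $\mathcal G=(V,\mathcal E)$ be a simple graph of order $n$. Its *clique number* $\omega(\mathcal G)$ is the largest number of pairwise adjacent vertices. A standard upper bound from semidefinite programming (SDP) is the tightening θ′ [12, 15] of Lovász' number [11]. It can be improved by climbing one of the hierarchies $\nu^{(r)}$, $\vartheta^{(r)}$, $\lambda^{(r)}$ of [13], [5] and [9], of which the last, due to Lasserre, is the strongest. Alternatively, one can keep the size of the matrix variable and add the *copositivity cuts* of Bomze, Frommlet and Locatelli [3]. These are linear inequalities derived from subgraphs with known clique number.

The power of these cuts is expressed by [3, Theorem 4.1]. If a spanning cut is exact for $\mathcal G$ and θ′ is not, then a cut with the same clique number is exact for the strong product of $\mathcal G$ with any complete graph. In this way one triangle-free cut closes an arbitrarily large difference $\theta'-\omega$, although the ratio $\theta'/\omega$ stays fixed. Alon's triangle-free graphs [1], used as their own cuts, give a ratio of order $n^{1/3}$. On those graphs, however, all three hierarchies are exact at order one.

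We show that cuts can close gaps which the hierarchies leave open, and we determine up to which order these gaps can be unbounded. For $2\le k\le t$, consider the graphs for which cuts of clique number at most $k$ prove $\omega=t$.

- If $r+1\le c\sqrt{kt}$, then $\lambda^{(r)}$ can grow like a power of $n$ on these graphs (Theorem 4.5, our main result).
- If $r\ge6\sqrt{kt}$, then $\lambda^{(r)}\le\vartheta^{(r)}\le2t$ on all of them (Theorem 3.1).

In addition, a single triangle-free cut can be exact while $\lambda^{(r)}-\omega\ge c'n/(r+1)^4$ for all $r+1\le c'n^{1/4}$ (Theorem 4.6). Here $c,c'>0$ are absolute constants. Our cuts are supported on proper subsets of $V$, as permitted in [3].

Section 2 recalls the bounds. Section 3 discusses earlier comparisons between them and proves the upper estimate. Section 4 contains the two constructions, and Section 5 lists some open questions.

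We write $I$ and $E$ for the identity and the all-ones matrix, and $A\bullet B=\operatorname{trace}(AB)$. The cones of symmetric positive-semidefinite (psd) and of symmetric nonnegative matrices are $\mathcal P$ and $\mathcal N$. The adjacency matrix of $\mathcal G$ is $A_{\mathcal G}$, and $Q_{\mathcal G}=E-A_{\mathcal G}$. Further, $\Delta$ is the standard simplex of the appropriate dimension, $z\circ z$ is the vector of squared coordinates of $z$, and $[T]=\{1,\dots,T\}$.

## 2 Cuts and hierarchies

### 2.1 SDP bounds with copositivity cuts

Let $\mathcal H$ be a graph on a nonempty set $S\subseteq V$. Its *cut matrix* $C_{\mathcal H}$ equals
$$\Big(1-\frac1{\omega(\mathcal H)}\Big)E-A_{\mathcal H}$$
on $S\times S$ and is zero elsewhere. It is copositive by the Motzkin–Straus theorem. We call $\omega(\mathcal H)$ the clique number of the cut, and we call the cut *spanning* if $S=V$. For a cone $\mathcal D$ generated by cut matrices, the bound of [3] is
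$$\theta^{\mathcal D}(\mathcal G)=\max\{E\bullet X:\ Q_{\mathcal G}\bullet X=1,\ X\in\mathcal P\cap\mathcal N,\ C\bullet X\ge0\text{ for all }C\in\mathcal D\}.\tag{1}$$
For a single cut we write $\theta^{\mathcal H}$, and without cuts we get θ′. We always have $\omega\le\theta^{\mathcal D}\le\theta'$. By weak duality,
$$tQ_{\mathcal G}-E\in\mathcal P+\mathcal N+\mathcal D\quad\text{implies}\quad\theta^{\mathcal D}(\mathcal G)\le t.\tag{2}$$

### 2.2 Three hierarchies

Let $\mathcal K_r$ be the cone of symmetric matrices $M$ for which $\|z\|^{2r}(z\circ z)^\top M(z\circ z)$ is a sum of squares. De Klerk and Pasechnik [5] defined
$$\vartheta^{(r)}(\mathcal G)=\min\{t:\ tQ_{\mathcal G}-E\in\mathcal K_r\}.$$
The bound $\nu^{(r)}$ of [13] uses a subcone $\mathcal Q_r\subseteq\mathcal K_r$ instead.

Lasserre's bound $\lambda^{(r)}(\mathcal G)$, indexed as in [3], is the maximum of $\sum_{i\in V}x_{\{i\}}$ over all vectors $(x_U)_{|U|\le2r+2}$ such that $x_\emptyset=1$, $x_U=0$ for non-edges $U$, $x_U\ge0$ for $|U|=r+2$, and
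$$M_r(x):=(x_{U\cup U'})_{|U|,|U'|\le r+1}\succeq0.$$
It is known [8, 13] that
$$\omega\le\lambda^{(r)}\le\vartheta^{(r)}\le\nu^{(r)}\le\theta'.\tag{3}$$
So a lower estimate for $\lambda^{(r)}$ applies to all three hierarchies.

Let $\mathcal T_R$ be the cone of functions on $\Delta$ which are sums of terms $x^\beta q(x)^2$, where $x^\beta$ is a monomial and $|\beta|+2\deg q\le R$. Clearly $\mathcal T_R\mathcal T_{R'}\subseteq\mathcal T_{R+R'}$. A *pseudo-expectation of degree $R$* is a linear functional $L$ on the polynomial functions on $\Delta$ of degree at most $R$, such that $L(1)=1$ and $L\ge0$ on $\mathcal T_R$. We use duality in the following standard form.

**Lemma 2.1** *If $M\notin\mathcal K_r$, then $L(x^\top Mx)<0$ for some pseudo-expectation $L$ of degree $r+2$.*

**Proof.** The cone of sums of squares is closed. Hence some linear functional $\Lambda$ on the forms of degree $2r+4$ is nonnegative on squares and negative at $\|z\|^{2r}(z\circ z)^\top M(z\circ z)$. A polynomial function $f$ on $\Delta$ of degree at most $r+2$ is the restriction of a unique form $\tilde f$ of degree $r+2$. Put $L(f)=\Lambda(\tilde f(z\circ z))$. Then $L\ge0$ on $\mathcal T_{r+2}$ and $L(x^\top Mx)<0$. If $L(1)=0$, then expanding $(\sum_ix_i)^{r+2}$ shows that $L$ vanishes on all monomials of degree $r+2$, which is impossible. So we can normalize $L$. □

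## 3 Comparison with the hierarchies

According to [3, Theorem 3.1], cuts of clique number at most $r+1$ cannot beat $\nu^{(r)}$ for $r\le5$, nor $\vartheta^{(r)}$ and $\lambda^{(r)}$ for $r\le7$. The proof given there treats spanning cuts. For these, the restrictions on $r$ can now be dropped. Indeed, Baek and Vargas [2, Theorem 1.2] settled the conjecture of [5] by showing that $hQ_{\mathcal H}-E\in\mathcal Q_{h-1}$ for every graph $\mathcal H$ with clique number $h$. In our notation, their certificate gives
$$s^{h-1}\,x^\top C_{\mathcal H}x\in\mathcal T_{h+1},\qquad\text{where }s=\sum_{i\in S}x_i.\tag{4}$$

Non-spanning cuts behave differently. Laurent and Vargas [10, Theorem 3.2] proved that bordering a copositive matrix outside $\mathcal K_0$ by zeros gives a matrix outside every $\mathcal K_r$. They also showed that $\vartheta^{(1)}$ is not exact for the cosum (join) of the 5-cycle $C_5$ and $K_9$, a graph for which the cut from $C_5$ is exact. Vargas, Vera and Dickinson [16] found graphs on which a certificate with a free linear multiplier is exact, whereas $\nu^{(r)}$ needs order linear in $n$. These results concern the failure of exactness, and they do not apply to $\lambda^{(r)}$. In another direction, Braun, Pokutta and Roy [4] showed that a graph-dependent linear program with approximation ratio $2\sqrt n$ can outperform Lasserre's hierarchy.

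Section 4 will show that the dominance in [3, Theorem 3.1] fails for non-spanning cuts, for all three hierarchies. The following substitute holds for all cuts.

**Theorem 3.1** *Let $k\ge2$, and let $\mathcal D$ be generated by any cuts of clique number at most $k$, spanning or not. Then for every $r\ge1$,*
$$\frac1{\theta^{\mathcal D}(\mathcal G)}\le\frac1{\vartheta^{(r)}(\mathcal G)}+\frac{16k}{r^2}.$$
*In particular, $\lambda^{(r)}(\mathcal G)\le\vartheta^{(r)}(\mathcal G)\le2\theta^{\mathcal D}(\mathcal G)$ if $r\ge6\sqrt{k\,\theta^{\mathcal D}(\mathcal G)}$.*

**Proof.** Consider one of the cuts, with matrix $C$ and clique number $h$. We may assume $h\ge2$, since otherwise $C=0$. We first remove the factor $s^{h-1}$ from (4) at the cost of a small error.

Let $d=\lceil r/(2h)\rceil$, and let $f$ be the Fejér polynomial of degree $d-1$ defined by
$$f(\sin^2\varphi)=\frac{\sin^2(d\varphi)}{d^2\sin^2\varphi}.$$
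Then $f(0)=1$, and on $[0,1]$ we have $0\le f\le1$ and $sf(s)\le d^{-2}$. Put
$$b=\sum_{i=h}^{2h-2}\binom{2h-2}{i}f^i(1-f)^{2h-2-i}.$$
This polynomial has degree at most $r$. It is a binomial tail probability, so on $[0,1]$ we have $0\le b\le1$, and $b\le2f$ by Markov's inequality. Hence $sb(s)\le8h^2/r^2$ on $[0,1]$. Moreover, $1-b$ is divisible by $(1-f)^{h-1}$ and thus by $s^{h-1}$.

With $s$ as in (4), we have the identity
$$x^\top Cx+\frac{8h}{r^2}s=\frac{1-b(s)}{s^{h-1}}\,s^{h-1}x^\top Cx+b(s)\Big(x^\top Cx+\frac{s^2}h\Big)+\frac sh\Big(\frac{8h^2}{r^2}-sb(s)\Big).\tag{5}$$
On $\Delta$, both $s$ and $1-s$ are sums of coordinates. By the Markov–Lukács theorem, a polynomial in $s$ of degree $j$ which is nonnegative on $[0,1]$ therefore lies in $\mathcal T_j$. The form $x^\top Cx+s^2/h$ has nonnegative coefficients. Together with (4), this shows that (5) belongs to $\mathcal T_{r+2}$.

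Now let $0<t<\vartheta^{(r)}(\mathcal G)$, and apply Lemma 2.1 to $tQ_{\mathcal G}-E$. The matrix $X=L(xx^\top)$ lies in $\mathcal P\cap\mathcal N$ and satisfies $E\bullet X=1$ and $Q_{\mathcal G}\bullet X<1/t$. Put
$$Y=X+\frac{16k}{r^2}\operatorname{Diag}(L(x)).$$
The diagonal entries of $C$ on $S$ are at least $1/2$, so (5) yields $C\bullet Y\ge0$ for each cut. Also $E\bullet Y\ge1$ and $Q_{\mathcal G}\bullet Y<1/t+16k/r^2$. We scale $Y$ to be feasible for (1) and let $t$ tend to $\vartheta^{(r)}(\mathcal G)$. The last assertion follows from $16/36<1/2$ and (3). □

## 4 Two gap results

We first construct a pseudo-expectation of high degree which violates a non-spanning cut by a definite amount. We then explain how to turn it into moment vectors, and finally we build the graphs.

### 4.1 A cut violated in high degree

For $k\ge2$ put $\varepsilon=1/(22k)$.

**Lemma 4.1** *There is an absolute constant $\delta>0$ such that for every $k\ge2$ there exist a graph $\mathcal F$ of order $N\le8k$ with $2\le\omega(\mathcal F)\le k$, and a finitely supported signed measure $\mu$ on $\Delta\subset\mathbb R^N$, with the following properties.*

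*(a) Integration against $\mu$ is a pseudo-expectation of some degree $D\ge\max\{2,\delta k\}$.*

*(b) The total variation of $\mu$ is at most $2^k$.*

*(c) $\int w^\top C_{\mathcal F}w\,d\mu\le-2\varepsilon$.*

*For $k=2$ we can take $\mathcal F=C_5$.*

**Proof.** For $k$ below any fixed bound, take $\mathcal F=C_5$ and $D=2$. Give mass $-1/55$ to each vertex of $\Delta$, and mass $12/55$ to the midpoint of each of the five pairs which are adjacent in $C_5$. The total mass is $1$ and the total variation is $13/11$. The second moment matrix is $X=(5I+3A_{C_5})/55$. It lies in $\mathcal P\cap\mathcal N$, because the least eigenvalue of $A_{C_5}$ is $-(1+\sqrt5)/2$. This gives (a). Finally, $C_{\mathcal F}\bullet X=-1/22$ gives (c).

For large $k$ we use the theorem of Grigoriev [7] and Schoenebeck [14]. It provides constants $a\in\mathbb N$ and $\alpha>0$ such that for all large $\ell$ there are $m=a\ell$ equations $\xi_{i_1}\xi_{i_2}\xi_{i_3}=\pm1$ in $\xi\in\{\pm1\}^\ell$ with two properties.

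- At most $2m/3$ of the equations can hold simultaneously.
- There is a linear functional $\Lambda$ on the functions on $\{\pm1\}^\ell$ with $\Lambda(1)=1$ and $\Lambda(q^2)\ge0$ for $\deg q\le\alpha\ell$, which maps the left side of each equation to its right side. Its values on monomials lie in $[-1,1]$ (on monomials of high degree we set them to zero).

Take $\ell=\lfloor k/a\rfloor$, so that $m\le k$. We use the reduction of [6]. A vertex of $\mathcal F$ is an equation together with one of the eight assignments to its variables. Two vertices are adjacent if they belong to different equations, both satisfy their equations, and they agree on common variables. Then $N=8m$ and $m/2\le\omega(\mathcal F)\le2m/3$.

Let $w(\xi)\in\Delta$ be uniform on the $m$ vertices which agree with $\xi$. We regard $\Lambda$ as a signed measure and let $\mu$ be its image under $w$. By Parseval's identity and Cauchy–Schwarz, the total variation is at most $2^{\ell/2}$, which gives (b).

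The coordinates of $w(\xi)$ are cubic in $\xi$ and take values in $\{0,1/m\}$. Thus $w^\beta q(w)^2=m^{|\beta|}(w^\beta q(w))^2$, and (a) holds with $D=\lfloor\alpha\ell/3\rfloor$.

Let $u_e$ be the indicator that equation $e$ is violated. Then $\Lambda(u_e^2)=\Lambda(u_e)=0$, so $\Lambda(u_eu_f)=0$ by Cauchy–Schwarz. Since $w^\top A_{\mathcal F}w=m^{-2}\sum_{e\ne f}(1-u_e)(1-u_f)$, we obtain
$$\int w^\top C_{\mathcal F}w\,d\mu=\frac1m-\frac1{\omega(\mathcal F)}\le-\frac1{2m}\le-2\varepsilon.\qquad\square$$

We now add a blank symbol and form the alphabet $\Sigma=V(\mathcal F)\cup\{*\}$. From here on, $C$ denotes $C_{\mathcal F}$ bordered by a zero row and column for $*$. For $y\in\mathbb R^\Sigma$ put $s=\sum_{a\ne*}y_a$.

The next lemma is a quantitative version, for this matrix, of the bordering result in [10]. Laurent and Vargas extract the lowest-degree part of a sum of squares. We truncate at degree $D$ and estimate the remainder.

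**Lemma 4.2** *There is an absolute constant $c_0\in(0,1)$ such that for all integers $k,R\ge2$ and all $0<\tau\le c_0k/(R+k)^2$, there is a pseudo-expectation $L$ of degree $R$ on $\Delta\subset\mathbb R^\Sigma$ for which $g:=-L(y^\top Cy)$ satisfies*
$$g\ge\varepsilon L(s^2),\qquad g\ge2\tau L(s),\qquad g\ge\tau^2.\tag{6}$$

**Proof.** Since $D-1\ge\delta k/2$, we can choose an absolute constant $\eta\in(0,1/2]$ such that
$$\kappa_0:=8e^k\eta^{D-1}\le\varepsilon2^{-k}/10\quad\text{for all }k\ge2.$$
Put $c_0=\eta^2/220$, $\rho=k/(R+k)$ and $u=\eta\rho$. The assumption on $\tau$ then reads $\tau\le\varepsilon u^2/10$.

We claim that the matrix of the quadratic form
$$F(y)=y^\top Cy+\varepsilon s^2+2\tau sy_*+\tau^2y_*^2$$
is not in $\mathcal K_{R-2}$. Suppose it is, and set $z_*=1$ in the sum-of-squares representation. We obtain a vector $\mathbf q$ of real polynomials on $\mathbb R^N$, of degree at most $R$, with the following property. For every unit vector $z$, with $w=z\circ z$, and every real $\zeta$,
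$$\|\mathbf q(\zeta z)\|^2=(1+\zeta^2)^{R-2}\big[\zeta^4(w^\top C_{\mathcal F}w+\varepsilon)+2\tau\zeta^2+\tau^2\big]\le(1+\zeta^2)^{R-2}(\zeta^2+\tau)^2.\tag{7}$$

The rational vector function
$$\zeta\mapsto\frac{\mathbf q(\zeta z)}{(\zeta+\mathrm i)^{R-2}(\zeta+\mathrm i\sqrt\tau)^2}$$
is holomorphic and bounded in the upper half-plane. By (7), its norm is at most $1$ on the real axis. The maximum principle and complex conjugation give
$$\|\mathbf q(\zeta z)\|\le(1+\rho)^R(\rho+\sqrt\tau)^2\le4e^k\rho^2\quad\text{for }|\zeta|=\rho.$$
By Cauchy's estimate, the homogeneous part $\mathbf q_j$ of degree $j$ satisfies $\|\mathbf q_j(z)\|\le4e^k\rho^{2-j}$. Hence the truncation $\hat{\mathbf q}=\sum_{j\le D}\mathbf q_j$ satisfies
$$\|\mathbf q(uz)-\hat{\mathbf q}(uz)\|\le8e^k\rho^2\eta^{D+1}=\kappa_0u^2.$$
Let $P=(1+u^2)^{R-2}\ge1$. By (7) we have $\|\mathbf q(uz)\|\le2\sqrt P\,u^2$. So $\|\hat{\mathbf q}(uz)\|^2$ and $\|\mathbf q(uz)\|^2$ differ by at most $5\kappa_0Pu^4$.

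Average $\|\hat{\mathbf q}(uz)\|^2$ over all sign changes of the coordinates of $z$. Each component of $\hat{\mathbf q}(uz)$ can be written as $\sum_{\beta\in\{0,1\}^N}z^\beta q_\beta(z\circ z)$ with $|\beta|+2\deg q_\beta\le D$, and its square has average $\sum_\beta w^\beta q_\beta(w)^2$. Thus the average is a function $p(w)\in\mathcal T_D$. Now (7) and Lemma 4.1 give
$$0\le\int p\,d\mu\le Pu^4\Big[-\varepsilon+\frac{2\tau}{u^2}+\frac{\tau^2}{u^4}+5\kappa_02^k\Big]\le Pu^4\varepsilon\Big[-1+\frac3{10}+\frac12\Big]<0.$$
This contradiction proves the claim.

Lemma 2.1 now yields $L$ with $L(F)<0$, that is,
$$g>\varepsilon L(s^2)+2\tau L(sy_*)+\tau^2L(y_*^2).$$
The three moments on the right are nonnegative. Since $s+y_*=1$ on $\Delta$ and $2\tau\le\varepsilon\le1$, the inequalities (6) follow. □

### 4.2 From pseudo-expectations to moment vectors

We call the elements of $[T]$ *slots*. A *labelling* is a map $\alpha:J\to\Sigma$ with $J\subseteq[T]$. Let $L$ be a pseudo-expectation of degree $3d$ on $\Delta\subset\mathbb R^\Sigma$, and put
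$$\pi(\alpha)=L\Big(\prod_{j\in J}y_{\alpha(j)}\Big)\qquad(|J|\le2d).$$
For each $J$ this is a probability distribution on $\Sigma^J$, and these distributions have consistent marginals. Let $\Pi$ be the matrix indexed by the labellings of at most $d$ slots, whose entry at $(\alpha,\beta)$ is $\pi(\alpha\cup\beta)$ if $\alpha$ and $\beta$ agree on common slots, and zero otherwise.

**Lemma 4.3** *The matrix $\Pi$ is psd.*

**Proof.** For $y\in\Delta$, label all slots independently according to $y$. Given a vector $v$, let $f$ be the sum of $v_\alpha$ over all $\alpha$ contained in this random labelling. Then $v^\top\Pi v=L(\mathbb E_yf^2)$. Hoeffding's orthogonal decomposition gives
$$\mathbb E_yf^2=\sum_{|J|\le d}\ \sum_{\beta\in\Sigma^J}\ \prod_{j\in J}y_{\beta(j)}\Big(\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\,\mathbb E_y\big[f\bigm|\beta|_{J'}\big]\Big)^2.$$
Each conditional expectation is a polynomial in $y$ of degree at most $d$. Hence $\mathbb E_yf^2\in\mathcal T_{3d}$. □

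In our first construction the non-edge constraints will hold only approximately. The following lemma repairs this. Call an ordered pair $(U,U')$ of cliques *bad* if $|U|,|U'|\le r+1$ and $U\cup U'$ is not a clique.

**Lemma 4.4** *Let $x\ge0$ satisfy $x_\emptyset=1$ and $M_r(x)\succeq0$, and let $\sigma$ be the sum of $x_{U\cup U'}$ over all bad pairs. Then*
$$\lambda^{(r)}(\mathcal G)\ge\frac{\sum_ix_{\{i\}}}{1+4^{r+1}\sigma}.$$

**Proof.** Put $d=r+1$. Obtain $x'$ from $x$ by setting all entries at non-cliques to zero. The rows of $M_r(x')$ indexed by non-cliques vanish. For a clique $U$, let $\sigma_U$ be the part of $\sigma$ coming from pairs with first member $U$. For a vector $q$ supported on cliques, the inequality $2q_Uq_{U'}\le q_U^2+q_{U'}^2$ gives
$$q^\top M_r(x')q\ge-\sum_U\sigma_Uq_U^2.$$

For a clique $J$, let $\chi^J$ have entry $1$ at the subsets of $J$ and $0$ elsewhere. If $|J|\le d$, then $q^\top M_r(\chi^J)q=(\sum_{J'\subseteq J}q_{J'})^2$. Möbius inversion and Cauchy–Schwarz yield
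$$q_U^2\le2^d\sum_{J\subseteq U}q^\top M_r(\chi^J)q.$$
Therefore
$$x''=x'+2^d\sum_U\sigma_U\sum_{J\subseteq U}\chi^J$$
has a psd moment matrix. It is nonnegative, vanishes at non-cliques, and satisfies $x''_\emptyset\le1+4^d\sigma$. Dividing by $x''_\emptyset$ gives a feasible point with the required value. □

### 4.3 Arbitrarily large gap with respect to Lasserre's bound

The vertices of our graph will be words over $\Sigma$, and each position in a word will contribute one cut. Summing the cuts over the positions bounds the clique number, much as in the Plotkin and Johnson bounds for codes.

**Theorem 4.5** *There is an absolute constant $c>0$ with the following property. Let $k,t,r$ be integers with $2\le k\le t$ and $1\le r+1\le c\sqrt{kt}$, and let $n$ be sufficiently large in terms of $k,t,r$. Then there is a graph $\mathcal G$ of order $n$, with at most $t\ln n$ subgraphs of clique number at most $k$, whose cuts generate a cone $\mathcal D$ such that*
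$$\theta^{\mathcal D}(\mathcal G)=\omega(\mathcal G)=t,\qquad\text{whereas}\qquad\lambda^{(r)}(\mathcal G)\ge n^{1/(2000(r+1)kt\ln t)}.$$
*For $k=2$, each of these subgraphs admits a homomorphism to $C_5$.*

**Proof.** *Parameters.* Put $d=r+1$ and $c=c_0/68$. The assumptions imply $t\ge68/c_0$. We replace $k$ by $\min\{k,\lfloor c_0t/16\rfloor\}$, which only strengthens the conclusion. The new value is at least $2$, and it is at least $c_0/32$ times the old one. So we now have
$$k\le c_0t/16,\qquad d^2\le c_0kt/144.$$
It follows that $(3d+k)^2\le18d^2+2k^2\le c_0kt/4$. Hence Lemma 4.2 applies with $R=3d$ and $\tau=2/(t-1)\le4/t$. Fix the resulting $L$ and $g$.

For a word length $m$ put
$$\kappa=gm/\tau,\qquad\gamma=gm/2,\qquad p=\exp(-\varepsilon gm/16),\qquad T=\lfloor p^{-1/(2d)}/8\rfloor.$$
Then $\kappa/\gamma=t-1$, and $\tau m\le\kappa$ by (6). We take the largest $m$ with $\kappa\le\ln n/(4\ln t)$. Then $m\le t\ln n$, and for large $n$ we have $\kappa\ge\ln n/(5\ln t)\ge1$.

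*The graph.* Let $W$ be the set of words in $\Sigma^m$ with at most $\kappa$ non-blank letters. Giving each non-blank letter the weight $\tau/N\le1$, we find $|W|(\tau/N)^\kappa\le(1+\tau)^m\le e^\kappa$. Thus
$$|W|\le(eN/\tau)^\kappa\le t^{2\kappa}\le\sqrt n.$$
Also $T\le e^\kappa\le n^{1/4}$. For two words define
$$\Phi(a,b)=\sum_{l=1}^mC_{a_lb_l}.$$
On the vertex set $[T]\times W$, join $(j,a)$ and $(j',b)$ if $j\ne j'$ and $\Phi(a,b)\le-\gamma$. To obtain $\mathcal G$, add a disjoint copy of $K_t$, and then isolated vertices up to order $n$.

*The cuts are exact.* For $l\in[m]$, let $\mathcal H_l$ have the vertices $(j,a)$ with $a_l\ne*$. Its edges are those edges of $\mathcal G$ whose $l$-th letters are adjacent in $\mathcal F$. Taking the $l$-th letter is a homomorphism from $\mathcal H_l$ to $\mathcal F$, so $\omega(\mathcal H_l)\le\omega(\mathcal F)\le k$. Consider
$$Z=tQ_{\mathcal G}-E-\frac1\gamma\sum_{l=1}^mC_{\mathcal H_l}.$$
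At an edge between $(j,a)$ and $(j',b)$, the entry of $\sum_lC_{\mathcal H_l}$ is at most $\Phi(a,b)\le-\gamma$. So the entry of $Z$ is nonnegative. At a non-edge or a diagonal position, the entry of $\sum_lC_{\mathcal H_l}$ is at most $\kappa$, because every vertex lies in at most $\kappa$ of the subgraphs. There the entry of $Z$ is at least $t-1-\kappa/\gamma=0$.

All negative entries of $Z$ thus lie in the block of $K_t$, which equals $tI-E\succeq0$. Hence $Z\in\mathcal P+\mathcal N$, and (2) gives $t\le\omega(\mathcal G)\le\theta^{\mathcal D}(\mathcal G)\le t$.

*Lasserre's bound is large.* Let $U\subseteq[T]\times W$ have at most $2d$ elements, all in different slots. For each position $l$, the $l$-th letters of $U$ form a labelling $\alpha^U_l$. Put
$$x_U=\prod_{l=1}^m\pi(\alpha^U_l),$$
and put $x_U=0$ for all other vertex sets $U$. Apart from zero rows and columns, $M_r(x)$ has the entries $\prod_l\Pi(\alpha^U_l,\alpha^{U'}_l)$. It is psd by Lemma 4.3 and Schur's product theorem.

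On any fixed set of at most $2d$ slots, the same product formula defines a probability distribution of words in $\Sigma^m$, with independent positions. By (6), the word in a given slot has $mL(s)\le\kappa/2$ non-blank letters on average. It therefore lies in $W$ with probability at least $1/2$, and
$$\sum_ix_{\{i\}}\ge T/2.\tag{8}$$

Next let $a,b$ be the random words in two different slots. The variables $Y_l=C_{a_lb_l}$ are independent, with $|Y_l|\le1$, $\mathbb EY_l=-g$ and $\mathbb EY_l^2\le L(s^2)\le g/\varepsilon$. We use $e^v\le1+v+v^2$ for $|v|\le1$. With $h=\varepsilon/4$ this gives
$$\Pr[\Phi(a,b)>-\gamma]\le e^{h\gamma}\prod_l\mathbb Ee^{hY_l}\le\exp\Big(m\Big(-\frac{hg}2+\frac{h^2g}\varepsilon\Big)\Big)=p.$$

If $(U,U')$ is bad and $x_{U\cup U'}>0$, then some word $a$ of $U$ and some word $b$ of $U'$, in different slots, satisfy $\Phi(a,b)>-\gamma$. Once the slot sets of $U$ and $U'$ are fixed, the pair is determined by its union. By the union bound, the bad pairs with given slot sets thus contribute at most $d^2p$ to $\sigma$. There are at most $(2T)^{2d}$ choices of the two slot sets, so
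$$4^d\sigma\le4^d(2T)^{2d}d^2p\le(8T)^{2d}p\le1.$$
Lemma 4.4 and (8) give $\lambda^{(r)}(\mathcal G)\ge T/4$. Finally,
$$\ln T\ge\frac{\varepsilon\tau\kappa}{32d}-O(1)\ge\frac{\ln n}{1760\,dkt\ln t}-O(1),$$
which proves the assertion for large $n$. □

As an application, fix any $r$, and take $k=2$ and $t=\lceil(r+1)^2/c^2\rceil$. We obtain graphs of constant clique number on which $O(\log n)$ triangle-free cuts are exact, while $\nu^{(r)}$, $\vartheta^{(r)}$ and $\lambda^{(r)}$ all grow at least like a power of $n$.

Two features of Theorem 4.5 cannot be avoided. For $r\ge k-1$ no such example exists with spanning cuts only, by the argument of [3, Theorem 3.1] combined with [2]. And by Theorem 3.1, the constant $c$ cannot be made arbitrarily large, so $\sqrt{kt}$ is the correct order of magnitude.

### 4.4 A single cut

Theorem 4.1 of [3] uses only one cut and produces an additive gap linear in $n$. Both features can be kept when θ′ is replaced by $\lambda^{(r)}$ for any fixed $r$. Moreover, the same graphs work for all $r$ up to a constant multiple of $n^{1/4}$.

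**Theorem 4.6** *There is an absolute constant $c'>0$ and there are graphs $\mathcal G$ of arbitrarily large order $n$, each with a (non-spanning) triangle-free subgraph $\mathcal H$, such that $\theta^{\mathcal H}(\mathcal G)=\omega(\mathcal G)$ and*
$$\lambda^{(r)}(\mathcal G)\ge\omega(\mathcal G)+\frac{c'n}{(r+1)^4}\qquad\text{whenever }1\le r+1\le c'n^{1/4}.$$

**Proof.** *The graph.* Take $k=2$, so that $\mathcal F=C_5$ and $\varepsilon=1/44$. Put $B_{ab}=88C_{ab}+1\in\{45,-43\}$ if $a,b\ne*$, and $B_{ab}=0$ otherwise. Let $\Gamma=10^6$ and $T\ge2$. We use a weighted form of the reduction in [6], with two kinds of vertex *types*.

- For $j\in[T]$ and $a\in\Sigma$ there are $2\Gamma T$ vertices of type $(j,a)$. They assign the letter $a$ to slot $j$.
- For $(j,l)\in[T]^2$ and $a,b\in\Sigma$, with $a=b$ if $j=l$, there are $\Gamma-B_{ab}$ vertices of type $(j,l,a,b)$. They assign $a$ to $j$ and $b$ to $l$.

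Two distinct vertices are adjacent unless they assign different letters to the same slot. We have $n=\Theta(T^2)$. The vertices which assign only blanks form a clique of size $3\Gamma T^2$.

Let $\mathcal H$ consist of the vertices of the types $(j,a)$ with $a\ne*$, and of those edges of $\mathcal G$ whose letters are adjacent in $C_5$. Then $\omega(\mathcal H)=2$.

*The cut is exact.* Let $X$ be optimal for (1), with value $\theta$. For each non-edge $\{i,i'\}$, add $X_{ii'}$ to the two corresponding diagonal entries and set $X_{ii'}=X_{i'i}=0$. This adds a psd matrix, preserves $E\bullet X$ and $Q_{\mathcal G}\bullet X$, and does not decrease $C_{\mathcal H}\bullet X$. So we may assume that $X$ vanishes at non-edges and has trace $1$.

Write $\theta X$ as the Gram matrix of vectors $v_i$, and let $v_0$ be the unit vector in the direction of $\sum_iv_i$. With $\phi(v)=2\langle v_0,v\rangle-\|v\|^2$ we have $\theta=\sum_i\phi(v_i)$. Let $v_{ja}$ and $w_{jlab}$ be the averages of the $v_i$ over the respective types, and put $w_{jlab}=0$ for absent types. Averages belonging to conflicting types are orthogonal. The cut says that
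$$\sum_{j,l}\sum_{a,b}C_{ab}\langle v_{ja},v_{lb}\rangle\ge0.\tag{9}$$
Put
$$e_j=v_0-\sum_av_{ja},\qquad e_{jl}=v_0-\sum_{a,b}w_{jlab},\qquad\rho_{jl}=\big(\|e_j\|^2+\|e_l\|^2+\|e_{jl}\|^2\big)^{1/2}.$$
The function $\phi(v)=1-\|v_0-v\|^2$ is concave, and it is additive on orthogonal vectors. Hence
$$\theta\le3\Gamma T^2-\sum_{j,l}\Big[\Gamma\rho_{jl}^2+\sum_{a,b}B_{ab}\,\phi(w_{jlab})\Big].\tag{10}$$

Fix $j,l$ and drop these indices from $w$ and $\rho$. The vectors $f_a=v_{ja}-\sum_bw_{ab}$ are mutually orthogonal and have sum $e_{jl}-e_j$. So $\|f_a\|\le2\rho$. The same bound holds for $f'_b=v_{lb}-\sum_aw_{ab}$.

Now $w_{ab'}$ is orthogonal to $v_{lb}$ for $b'\ne b$, and $w_{a'b}$ is orthogonal to $w_{ab}+f_a$ for $a'\ne a$. Consequently
$$\langle v_{ja},v_{lb}\rangle=\langle w_{ab}+f_a,\ w_{ab}+f'_b\rangle,$$
which differs from $\|w_{ab}\|^2$ by at most $4\rho\|w_{ab}\|+4\rho^2$. Likewise, $\phi(w_{ab})=\|w_{ab}\|^2+2\langle e_{jl},w_{ab}\rangle$ differs from $\|w_{ab}\|^2$ by at most $2\rho\|w_{ab}\|$. For $a,b\ne*$ we obtain
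$$B_{ab}\,\phi(w_{ab})-88C_{ab}\langle v_{ja},v_{lb}\rangle\ge\|w_{ab}\|^2-266\rho\|w_{ab}\|-176\rho^2\ge-18000\rho^2.$$
There are 25 such pairs $(a,b)$, and $25\cdot18000\le\Gamma$. So the bracket in (10) is at least $88\sum_{a,b}C_{ab}\langle v_{ja},v_{lb}\rangle$. By (9) we get $\theta\le3\Gamma T^2$, and therefore $\theta^{\mathcal H}(\mathcal G)=\omega(\mathcal G)=3\Gamma T^2$.

*Lasserre's bound is not exact.* Apply Lemma 4.2 with $R=6(r+1)$ and $\tau=2c_0/(R+2)^2$. A clique $U$ defines a labelling $\alpha^U$ of at most $2|U|$ slots. For $|U|\le2r+2$, put $x_U=\pi(\alpha^U)$ if $U$ is a clique and $x_U=0$ otherwise. By Lemma 4.3 with $d=2(r+1)$, this vector is feasible for $\lambda^{(r)}(\mathcal G)$. Its value is
$$3\Gamma T^2-T(T-1)L(y^\top By)-45\,TL(s).$$
By (6), we have $L(y^\top By)=-88g+L(s^2)\le-44g$ and $L(s)\le g/(2\tau)$. For $T\ge2/\tau$ it follows that
$$\lambda^{(r)}(\mathcal G)-\omega(\mathcal G)\ge22gT^2-\tfrac{45}4gT^2\ge10\tau^2T^2.$$
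Since $n=\Theta(T^2)$ and $\tau=\Theta((r+1)^{-2})$ with absolute constants, the theorem follows. □

## 5 Conclusion and outlook

On graphs where cuts of clique number at most $k$ prove $\omega=t\ge k$, the bounds $\lambda^{(r)}$ and $\vartheta^{(r)}$ pass from an unbounded worst-case ratio to a ratio of at most two at order $r=\Theta(\sqrt{kt})$. For $\nu^{(r)}$ we have proved only the lower half of this statement.

The exponent in Theorem 4.5 tends to zero as $r$ grows, and we do not know whether this is necessary. We also do not know whether the order $n^{1/4}$ in Theorem 4.6 can be raised. Finally, both theorems assert the existence of good cuts on specially built graphs, with constants which we have not optimized. They do not provide a method for finding such cuts in a given graph.
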